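# First-Order Queries over Instance Checks in Ontology-Mediated Querying

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which unary ontology-mediated queries (OMQs) based on $\mathcal{ALCHI}$ and unions of conjunctive queries can be answered by a first-order query whose atoms are instance checks. Each check may use its own TBox and may add boundedly many concept assertions to the data. Whenever such a rewriting exists, one existentially quantified check over the original TBox suffices, provided that checks may use the universal role. We characterize the rewritable OMQs by the algebraic notion of absorption and prove that recognizing them is 2NExpTime-complete. We obtain the same bound for deciding whether an MMSNP sentence is first-order definable over finite-template CSPs with parameters.

## 1 Introduction

An ontology-mediated query (OMQ) combines a database query with an ontology and returns the answers that hold in all models of the ontology and the data. When the ontology is written in an expressive description logic (DL), users would like to pose unions of conjunctive queries (UCQs), but reasoners mostly implement instance queries (IQs). Zolin [2007] and Kikot and Zolin [2013] found that fresh concept names let an IQ express cycles through the answer variable. Feier, Lutz and Wolter [2018] showed that this is essentially all that a single IQ can do. They characterized the OMQs from $(\mathcal{ALCHI},\mathrm{UCQ})$ that are rewritable into an IQ and proved that recognizing them is 2NExpTime-complete.

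A single IQ is a narrow target. It cannot even express $\exists y\, s(x,y)\wedge r(y,y)$ under the empty ontology. A system built around a reasoner can ask about many tuples of individuals and combine the replies by join, projection and difference. This is the architecture of the SPARQL entailment regimes [Kollia and Glimm, 2013] and of epistemic query languages [Calvanese et al., 2007]. The question that motivates IQ-rewriting therefore remains: *which OMQs can be answered by an instance reasoner together with a relational engine?*

We call these OMQs *FO(IQ)-rewritable*. They include the IQ-rewritable OMQs, the first-order rewritable OMQs studied by Bienvenu et al. [2014] and Feier, Kuusisto and Lutz [2017], and OMQs of neither kind. A natural way to construct rewritings is to choose $k$ individuals and ask whether every model contains a match all of whose cycles pass through them. Since different models may need different matches, the required $k$ is not bounded by the size of the UCQ, and it may not exist.

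We prove the following for unary OMQs from $(\mathcal{ALCHI},\mathrm{UCQ})$ with arbitrary ABox signatures.

- The natural method is complete: if any FO(IQ)-rewriting exists, then some $k$ works. Negation, quantifier alternation and new TBoxes never help. Neither do checks with nominals and number restrictions, interpreted as in OWL.
- The existence of $k$ is equivalent to an absorption condition on finite templates. Deciding it is 2NExpTime-complete, as for a single IQ.

We also show that an $\mathcal{ALCI}$-TBox makes all unary UCQs rewritable exactly when it is materializable in the sense of Lutz and Wolter [2017]. Finally, we transfer the characterization and the complexity bound to MMSNP.

Our templates adapt the reduction from MMSNP to constraint satisfaction problems (CSPs) of Feder and Vardi [1998]. Absorption [Barto and Kozik, 2012] generalizes near-unanimity, and our use of it resembles the use of 1-tolerant polymorphisms by Larose, Loten and Tardif [2007]. We rely on the theorem of Barto and Bulín [2017] that absorption in finite relational structures is witnessed by chains of ternary operations.

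The main new step is the inexpressibility proof. Passing to data of high girth, as one does for a single IQ, is insufficient because a first-order formula sees that short cycles have disappeared. We instead turn a failure of absorption into two gadgets that instance checks cannot distinguish from outside, but that the OMQ treats as a closed and an open switch. A rewriting would then give constant-depth circuits for parity.

The appendix contains the proofs.

## 2 Preliminaries

Our notation follows Feier, Lutz and Wolter [2018]. The DL $\mathcal{ALCHI}$ extends $\mathcal{ALC}$ by role inclusions and inverse roles, and a superscript $u$ indicates the universal role. An *ABox* $\mathcal A$ is a finite set of assertions $A(b)$ and $r(b,c)$, with individuals $\mathsf{ind}(\mathcal A)$. Except in Section 5, individual names denote themselves. This is immaterial, since an element of a model can be duplicated, together with all its facts, without affecting concepts or conjunctive queries (CQs).

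An *OMQ* is a triple $Q=(\mathcal T,\Sigma,q(x))$ consisting of a TBox, an ABox signature and a unary UCQ. For a $\Sigma$-ABox $\mathcal A$ and $a\in\mathsf{ind}(\mathcal A)$, we write $\mathcal A\models Q(a)$ if all models of $\mathcal T$ and $\mathcal A$ satisfy $q(a)$. Answer variables need not occur in atoms, so Boolean queries are included.

The *incidence graph* of a set of atoms is the bipartite multigraph that joins each atom to its arguments, once per position. The set is *acyclic outside* $Z$ if deleting $Z$ from this graph leaves a forest. Thus loops and parallel atoms count as cycles.

**Definition 1.** A *call* is an expression
$$[\,\mathcal T'\models C_1(z_1)\vee\dots\vee C_m(z_m)\,]$$
with $\mathcal T'$ an $\mathcal{ALCHI}^u$-TBox and the $C_i$ $\mathcal{ALCI}^u$-concepts. It holds of $\bar b$ in $\mathcal A$ if every model of $\mathcal T'$ and $\mathcal A$ satisfies some $C_i(b_i)$. An *FO(IQ)-query* is a first-order formula whose atoms are calls and whose quantifiers range over $\mathsf{ind}(\mathcal A)$. An OMQ is *FO(IQ)-rewritable* if some FO(IQ)-query has the same answers on all $\Sigma$-ABoxes.

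A call is one instance check: add $\neg C_i(b_i)$ for $i\ge2$ and ask for $C_1(b_1)$. ABox atoms and equality are calls. For example, $r(y,z)$ is $[\,\emptyset\models(\exists r.P)(y)\vee\neg P(z)\,]$ with $P$ fresh. Inconsistency with $\mathcal T$ is also a call, so restricting Definition 1 to consistent ABoxes would change nothing.

**Example 2.** Let $\mathcal T=\{\top\sqsubseteq G\sqcup\bar G\}$. Variables other than $x$ are existentially quantified.

(1) With $\Sigma=\{r,s\}$ and
$$q(x)=\bar G(x)\ \vee\ \big(G(y)\wedge s(y,z)\wedge\bar G(z)\big)\ \vee\ \big(G(y)\wedge r(y,y)\big),$$
the OMQ asks for an $s$-path from $x$ to an $r$-loop. It is neither first-order rewritable nor IQ-rewritable, but it is equivalent to
$$\exists y\ \big(r(y,y)\wedge[\,\{P\sqsubseteq\forall s.P\}\models\neg P(x)\vee P(y)\,]\big).$$

(2) With $\Sigma=\{r,s,E\}$ and
$$q(x)=\bar G(x)\ \vee\ \big(G(y)\wedge r(y,y)\wedge s(y,z)\wedge\bar G(z)\big)\ \vee\ \big(G(y)\wedge E(y)\big),$$
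the OMQ asks for an $s$-path from $x$ to $E$ on which every element before the last has an $r$-loop. We shall see that it is not FO(IQ)-rewritable, although calls express both reachability and loops.

## 3 Characterizations

### 3.1 The Case of a Single OMQ

Let $Q=(\mathcal T,\Sigma,q(x))$ be from $(\mathcal{ALCHI},\mathrm{UCQ})$ and let $\bar z=(z_0,\dots,z_k)$ with $z_0=x$. Consider the CQs obtained from a CQ of $q$ by replacing roles with subroles, and then replacing quantified variables with quantified variables or variables from $\bar z$. Let $q_k(\bar z)$ be the union of those that are acyclic outside $\bar z$. Define
$$\mathcal A\models Q_k(a)\quad\text{iff}\quad \mathcal T,\mathcal A\models q_k(a,\bar b)\text{ for some }\bar b\in\mathsf{ind}(\mathcal A)^k.$$
Then $Q_0\subseteq Q_1\subseteq\dots\subseteq Q$, and $Q_0$ is the acyclic approximation of Feier, Lutz and Wolter. The next lemma is the construction of Kikot and Zolin.

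**Lemma 3.** *$Q_k$ is equivalent to a query $\exists z_1\cdots\exists z_k\,\tau(\bar z)$, where $\tau$ is a call with TBox $\mathcal T$.*

*Proof.* Take fresh concept names $P_0,\dots,P_k$. In each CQ of $q_k$, replace every occurrence of $z_i$ by its own new variable, marked with $P_i$. The resulting Boolean CQs are forests, so their union is expressed by an $\mathcal{ALCI}^u$-concept $C$. Use the call
$$[\,\mathcal T\models (\neg P_0\sqcup C)(z_0)\vee\neg P_1(z_1)\vee\dots\vee\neg P_k(z_k)\,].$$
If each $z_i$ is in $P_i$, then $q_k(\bar z)$ implies $C$. The converse holds when each $P_i$ is interpreted as $\{z_i\}$. ∎

We next associate finite templates with $Q$. Role inclusions can be compiled away (Appendix A), so assume that there are none. Fix a name $a$, the *root*, for the candidate answer. Let $w\geq2$ bound the number of variables and the number of atoms in each CQ of $q$.

The *type* of an element $e$ in a model $\mathcal I$ of $\mathcal T$ containing $a$ consists of

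- the subconcepts of $\mathcal T$ that hold at $e$, and
- the CQs $p(x,y)$ over the signature of $Q$, with at most $w$ atoms and fewer than $w$ quantified variables, such that $\mathcal I\models p(a,e)$.

A *$\theta$-model* is a model of $\mathcal T$ in which $a$ has type $\theta$. Let $D_\theta$ be the set of types realized in $\theta$-models. Call $\theta$ *relevant* if, in some $\theta$-model, $q(a)$ fails and $a$ occurs in a $\Sigma$-fact. Then $q(a)$ fails in all $\theta$-models.

A *coloring* maps names other than $a$ to $D_\theta$. A coloring $h$ is *valid* on an ABox $F$ if some homomorphism from $F$ to a $\theta$-model fixes $a$ and sends every other individual $v$ to an element of type $h(v)$.

A *block* is a $\Sigma$-ABox with at most $w$ assertions and with individuals among $a,1,\dots,w$. We write $F(\bar v)$ for the result of replacing each $i$ by $v_i$. Put
$$R_F=\{\bar t\in D_\theta^w\mid i\mapsto t_i\text{ is valid on }F\},\qquad \mathbb B_\theta=(D_\theta,(R_F)_{F\text{ a block}}).$$
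A *template* is a non-empty induced substructure of some $\mathbb B_\theta$ with $\theta$ relevant. A *basis* of $Q$ is a set of templates such that every such $\mathbb B_\theta$ maps homomorphically to one of them.

A block is *atomic* if it is a single assertion in which no individual other than $a$ occurs twice. Write each assertion of a block $F$ as $F'(i_1,\dots,i_w)$, with $F'$ atomic and $i_j\in\{1,\dots,w\}$. The *relaxation* of a constraint $R_F(\bar v)$ consists of the corresponding constraints $R_{F'}(v_{i_1},\dots,v_{i_w})$. It defines a relation $R_F^+\supseteq R_F$, which checks the assertions of $F$ separately and so ignores its cycles.

A *polymorphism* is an operation that preserves all relations when applied coordinatewise. It is *idempotent* if $f(t,\dots,t)=t$ for all $t$. A template is *absorbing* if it has an idempotent polymorphism $f$, of some arity $\kappa\ge2$, such that for every block $F$,
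$$f(\bar t_1,\dots,\bar t_\kappa)\in R_F\quad\text{whenever all }\bar t_i\text{ are in }R_F^+\text{ and at most one is outside }R_F.$$

**Theorem 4.** *For a unary OMQ $Q=(\mathcal T,\Sigma,q(x))$ from $(\mathcal{ALCHI},\mathrm{UCQ})$, the following are equivalent:*

1. *$Q$ is FO(IQ)-rewritable;*
2. *$Q$ is equivalent to an existentially quantified single call with TBox $\mathcal T$;*
3. *$Q\equiv Q_k$ for some $k$;*
4. *$Q$ has a basis of absorbing templates.*

*In this case, $k$ can be chosen at most four-fold exponential in the size of $Q$.*

For "4 ⇒ 3", absorption shows that an unsolvable constraint system stays unsolvable when all but boundedly many constraints are relaxed. The individuals in the remaining constraints serve as $\bar b$. For "1 ⇒ 4", we build the switches described in the introduction. That argument also applies when the rewriting may use arbitrary fixed relations on individual names, such as order or arithmetic.

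We can now settle Example 2(2). Let $\mathcal P_k$ be an $s$-path $a=c_0,\dots,c_{k+2}$ with an $r$-loop at every element and with $E(c_{k+2})$. Then $\mathcal P_k\models Q(a)$. Any $k$ individuals miss some $c_i$ with $1\le i\le k+1$. Interpret $G$ as $\{c_0,\dots,c_i\}$ and $\bar G$ as its complement. Every match of $q$ at $a$ uses the loop at $c_i$, so $q_k$ has no match. Hence $Q\not\equiv Q_k$ for all $k$.

### 3.2 The Case of All Queries over a TBox

A TBox $\mathcal T$ is *materializable* if every ABox consistent with it has a model in which each CQ holds of exactly those tuples of individuals that are its certain answers. Horn TBoxes are the standard examples.

**Theorem 5.** *An $\mathcal{ALCI}$-TBox $\mathcal T$ is materializable iff every OMQ $(\mathcal T,\Sigma,q(x))$ with $q$ a UCQ is FO(IQ)-rewritable. In that case $Q\equiv Q_{w-1}$ for every such OMQ $Q$.*

## 4 Complexity

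Condition 4 of Theorem 4 can be tested without constructing $Q_k$ or the absorbing operation.

**Theorem 6.** *FO(IQ)-rewritability is 2NExpTime-complete in $(\mathcal L,\mathrm{UCQ})$ for $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCH},\mathcal{ALCI},\mathcal{ALCHI}\}$.*

The upper bound applies the NP algorithm of Barto and Bulín to structures of doubly exponential size. The lower bound reduces from a containment problem of Bourhis and Lutz [2016].

## 5 Nominals and Number Restrictions

Reasoners support more than $\mathcal{ALCHI}^u$, and with number restrictions a call need no longer correspond to a finite template. Let a *$\mathcal{SHOIQ}$-call* be a $\mathcal{SHOIQ}^u$-TBox $\mathcal T'(\bar z)$ in which the variables $\bar z$ may occur as nominals. It holds of $\bar b$ if the ABox is inconsistent with $\mathcal T'(\bar b)$. Here, as in OWL, different names may denote the same element. The calls of Definition 1 are the special case that adds the inclusions $\{z_i\}\sqsubseteq\neg C_i$.

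**Theorem 7.** *A unary OMQ from $(\mathcal{ALCHI},\mathrm{UCQ})$ is equivalent to a first-order formula over $\mathcal{SHOIQ}$-calls iff it is FO(IQ)-rewritable.*

## 6 MMSNP and CSP

Feier, Lutz and Wolter also determined the complexity of deciding whether an MMSNP sentence is a finite-template CSP. Our results extend this to the first-order closure of such CSPs. A *CSP atom* is given by a finite structure $\mathbb T$ and a tuple $\bar c$. It holds of $\bar b$ in an instance $I$ if some homomorphism $I\to\mathbb T$ sends $\bar b$ to $\bar c$. Instances are finite and non-empty, and relation symbols have arbitrary positive arity.

**Theorem 8.** *It is 2NExpTime-complete to decide whether an MMSNP sentence is equivalent to a first-order sentence over relational, equality and CSP atoms. If it is, then it is equivalent to a universally quantified disjunction of CSP atoms.*

## 7 Conclusion

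For unary OMQs from $(\mathcal{ALCHI},\mathrm{UCQ})$, first-order use of an instance reasoner succeeds exactly when boundedly many individuals account for all cycles that matter, and this is decidable. We do not know whether the four-fold exponential bound on their number is tight. Other natural targets remain to be characterized: formulas with unary calls only, recursive queries over calls, and calls that use the self restrictions and disjoint roles of OWL 2.

# Appendix

## A Some Technical Preliminaries

**Role inclusions.** Obtain $\mathcal T^\circ$ from $\mathcal T$ by dropping the role inclusions and replacing each $\exists r.C$ by the disjunction of all $\exists s.C$ with $s$ a subrole of $r$, and dually for $\forall$. Obtain $q^\circ$ from $q$ by replacing roles with subroles in all possible ways.

Every model of $\mathcal T$ is a model of $\mathcal T^\circ$ in which $q$ and $q^\circ$ agree. Conversely, closing a model $\mathcal I$ of $\mathcal T^\circ$ under the role inclusions gives a model of $\mathcal T$ that satisfies $q(a)$ iff $\mathcal I\models q^\circ(a)$. So $Q^\circ=(\mathcal T^\circ,\Sigma,q^\circ)$ is equivalent to $Q$, and $(Q^\circ)_k\subseteq Q_k\subseteq Q$.

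The templates of $Q$ are by definition those of $Q^\circ$, and from now on $\mathcal T$ is an $\mathcal{ALCI}$-TBox. In terms of the original input, there are exponentially many blocks and doubly exponentially many types.

**Valid colorings.** A *system* is a finite set of constraints $R_F(\bar v)$ whose variables are names other than $a$. Its *ABox* is the union of the $F(\bar v)$. An ABox is *small* if it has at most $w$ assertions and at most $w$ non-root individuals.

**Lemma 9.** *Fix $\theta$ and a coloring $h$.*

*(a) If $h$ is valid on $F$ and the homomorphism $g\colon F'\to F$ fixes $a$ and maps nothing else to $a$, then $h\circ g$ is valid on $F'$.*

*(b) If $h$ is valid on $F_1$ and on $F_2$, and these share at most one non-root individual, then $h$ is valid on $F_1\cup F_2$.*

*(c) If $h$ is valid on every small subset of $\mathcal A$, then it is valid on $\mathcal A$.*

*(d) Let $h$ solve a system and let $F$ be a subset of its ABox, with non-root individuals $Y$. If the incidence graph between the constraints and $Y$ is a forest, then $h$ is valid on $F$.*

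*Proof.* Point (a) follows by composing homomorphisms. By duplicating elements, we may always assume that validity is witnessed by the identity map.

(b) We prove a gluing claim. Let $\mathcal I_1,\mathcal I_2$ be $\theta$-models that share only $a$ and $e$, where possibly $e=a$, and let $e$ have the same type in both. Then all elements keep their types in $\mathcal I_1\cup\mathcal I_2$, which is therefore a $\theta$-model.

For subconcepts this is a structural induction, since shared elements satisfy the same subconcepts on both sides. For CQs, consider a match of $p(a,d)$ in the union, with $d$ in $\mathcal I_1$, say. Collect the atoms whose images are not facts of $\mathcal I_1$. In them, rename the variables mapped to $a$ as $x$, and the remaining variables mapped to $e$ as $y$. The result is a CQ in the type of $e$ in $\mathcal I_2$, so it also has a match at $(a,e)$ in $\mathcal I_1$. Use this match to reassign the variables that were mapped outside $\mathcal I_1$. They occur only in the collected atoms, so $\mathcal I_1\models p(a,d)$. This proves the claim and (b).

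(c) Put $h(a)=\theta$. For each $v\in\mathsf{ind}(\mathcal A)\cup\{a\}$, choose a $\theta$-model $\mathcal I_v$ in which $v$ has type $h(v)$, so that any two share only $a$. Let $\mathcal U$ be their union and $\mathcal I=\mathcal U\cup\mathcal A$.

For small $F\subseteq\mathcal A$, let $\mathcal J_F$ witness validity on $F$, with all elements outside $\mathsf{ind}(F)\cup\{a\}$ new. Adding the $\mathcal I_v$ one at a time, the gluing claim shows that their elements keep their types in $\mathcal J_F\cup\mathcal U$. Every fact of $\mathcal I$ lies in some $\mathcal J_F\cup\mathcal U$, so by structural induction they keep their subconcepts in $\mathcal I$. A match in $\mathcal I$ of a CQ from the definition of types uses only a small $F\subseteq\mathcal A$, and thus is a match in $\mathcal J_F\cup\mathcal U$. Hence all types are kept in $\mathcal I$.

(d) In a forest, no element of $Y$ occurs twice in one constraint. So for each constraint $R_{F'}(\bar v)$, the coloring is valid on $F\cap F'(\bar v)$. Order the constraints so that each shares at most one element of $Y$ with its predecessors, and apply (b). ∎

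A coloring valid on $F(\bar v)$ satisfies $R_F(\bar v)$, and the converse holds if $\bar v$ has no repetitions. Pad the non-root individuals of $\mathcal A$ with dummy names so that there are at least $w$. The *system of $\mathcal A$* consists of all $R_F(\bar v)$ over these names with $\bar v$ repetition-free and $F(\bar v)\subseteq\mathcal A$. By (c), its solutions are the valid colorings. Thus, for every basis $\mathfrak B$ and every $\mathcal A$ containing $a$,
$$\mathcal A\not\models Q(a)\quad\text{iff}\quad\text{the system of }\mathcal A\text{ has a solution in some }\mathbb B\in\mathfrak B.\tag{1}$$

**Covers.** The next lemma is a form of unraveling.

**Lemma 10.** *Let $\mathcal I$ be a model of $\mathcal T$ and $S$ a set of elements containing $a$. There are a model $\mathcal I_S$ of $\mathcal T$ and a surjective homomorphism $\pi\colon\mathcal I_S\to\mathcal I$ that preserves $\mathcal{ALCI}$-concepts such that:*

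*(a) each element of $S$ is its own unique preimage, and every fact has a preimage;*

*(b) all preimages of an element have the same type;*

*(c) if $g$ matches a CQ in $\mathcal I_S$, then identifying variables with equal images gives a CQ that is acyclic outside the variables mapped to $S$ and is matched in $\mathcal I$ by $\pi\circ g$.*

*Proof.* Delete $S$ from the incidence graph of $\mathcal I$ and replace each component by its universal covering tree. Read the result as a set of facts, leaving arguments from $S$ unchanged. The projection $\pi$ is a bisimulation, and (a) is immediate. Deck transformations act transitively on fibers and extend to automorphisms that fix $S$, which gives (b). Since $\mathcal I_S$ is acyclic outside $S$, (c) follows. ∎

**Sparse lifts.** We need the following version of the random construction of Erdős [1959] and Feder and Vardi [1998].

**Lemma 11.** *For all $p$ and $\varepsilon>0$, there are $n$ and non-empty $H_1,\dots,H_p\subseteq[n]^w$ such that each $H_j$ meets every box $X_1\times\dots\times X_w$ with all $|X_i|\ge\varepsilon n$, and the incidence graph between $[n]$ and the disjoint union of the $H_j$ has no cycle through at most $w$ elements of $[n]$.*

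*Proof.* For each $j$, draw $m=\lceil n^{1+1/(2w)}\rceil$ tuples independently and uniformly. The expected number of short cycles is $O((m/n)^w)=O(\sqrt n)$. By Chernoff's bound, a given box receives at most $n$ of the tuples drawn for $j$ with probability $e^{-\Omega(m)}$, and there are at most $2^{wn}$ boxes. So for large $n$, some outcome has fewer than $n$ short cycles and more than $n$ tuples for each $j$ in each box. Delete one tuple from each short cycle. ∎

Take a system with $p$ constraints and a set $U$ of its variables. Its *$\varepsilon$-lift fixing $U$* replaces each variable $v\notin U$ by copies $(v,1),\dots,(v,n)$. It replaces the $j$-th constraint $R_F(\bar v)$ by all
$$R_F((v_1,i_1),\dots,(v_w,i_w)),\qquad \bar\imath\in H_j,$$
where $(v,i)$ means $v$ if $v\in U$. Lifts have three properties.

- **(L1)** The projection $\pi\colon(v,i)\mapsto v$ maps constraints to constraints.
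- **(L2)** Outside $U$, the incidence graph has no cycle through at most $w$ variables. This remains true after identifying variables with the same second component.
- **(L3)** Let $g$ map the lifted variables to a set of size at most $1/\varepsilon$, and let $\hat g(v)$ be a most frequent value on the copies of $v$. Then every constraint $R_F(\bar v)$ has a lifted copy on which $g$ takes the values $\hat g(\bar v)$.

**Absorption.** A *Jónsson chain* is a sequence $d_0,\dots,d_m$ of ternary operations with
$$d_0(x,y,z)=x,\qquad d_i(x,y,y)=d_{i+1}(x,x,y),\qquad d_m(x,y,z)=z.$$
This is the directed form used by Barto and Kazda [2016]. All $d_i$ are idempotent.

**Theorem 12** (Barto and Bulín, 2017). *Let $\mathbb C$ be a finite structure with finitely many relations, including all singletons, and let $C_0\subseteq C$ be closed under its polymorphisms. Call $C_0$ absorbing if some polymorphism takes a value in $C_0$ whenever at most one argument is outside $C_0$. If there is a Jónsson chain of polymorphisms with $d_i(C_0,C,C_0)\subseteq C_0$ for all $i$, then $C_0$ is absorbing, with arity at most doubly exponential in the size of $\mathbb C$. Given $\mathbb C$ and $C_0$, deciding whether $C_0$ is absorbing is in NP.*

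**Lemma 13.** *Let $\mathbb B$ be a template with domain $D$. If there is a Jónsson chain on $D$ with*
$$d_i(R_F,R_F^+,R_F)\subseteq R_F\quad\text{for all }i\text{ and }F,\tag{2}$$
*then $\mathbb B$ is absorbing, with arity at most four-fold exponential in $|Q|$. That a given template is absorbing can be verified nondeterministically in time doubly exponential in $|Q|$.*

*Proof.* With $F$ ranging over the blocks for which $R_F\ne\emptyset$, let
$$C=D\times\prod_F R_F^+,\qquad C_0=D\times\prod_F R_F,$$
viewed as subsets of some $D^\ell$. Equip $C$ with all singletons, with the relations $E_i=\{(c,c')\mid c_i=c'_1\}$ for $i\le\ell$, and with each $R_F$ applied to first coordinates. The resulting structure $\mathbb C$ has doubly exponential size.

An idempotent polymorphism of $\mathbb B$ preserves each $R_F^+$, and so acts coordinatewise as a polymorphism of $\mathbb C$. Every polymorphism of $\mathbb C$ arises in this way. Indeed, by $E_1$ it induces an operation on first coordinates. By the $E_i$ it applies this operation in every coordinate. By the remaining relations, this operation is an idempotent polymorphism of $\mathbb B$.

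Empty relations $R_F$ impose no condition when $\kappa\ge2$, and dummy arguments can always be added. Thus $\mathbb B$ is absorbing iff $C_0$ is. A chain satisfying (2) consists of polymorphisms and satisfies $d_i(C_0,C,C_0)\subseteq C_0$. Apply Theorem 12. ∎

## B Proofs for Section 3

### Proof of Theorem 4

Lemma 3 gives "3 ⇒ 2", and "2 ⇒ 1" is trivial.

**"4 ⇒ 3".** Let $\mathfrak B$ be a basis of absorbing templates, with arities $\kappa_{\mathbb B}$, and put $k=w\sum_{\mathbb B}\kappa_{\mathbb B}$. Suppose that $\mathcal A\models Q(a)$. Let $\mathcal R$ be the union of the relaxations of all constraints in the system of $\mathcal A$.

By (1), for each $\mathbb B\in\mathfrak B$ there is a minimal subset $\mathcal S_{\mathbb B}$ of that system such that $\mathcal R\cup\mathcal S_{\mathbb B}$ is unsolvable in $\mathbb B$. We have $|\mathcal S_{\mathbb B}|<\kappa_{\mathbb B}$. Otherwise, choose $\kappa_{\mathbb B}$ of its constraints, omit each in turn, and apply the absorbing operation to the resulting solutions. This would solve $\mathcal R\cup\mathcal S_{\mathbb B}$.

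Let $S$ consist of $a$ and the individuals of $\mathcal A$ that occur in some $\mathcal S_{\mathbb B}$. List it as $(a,\bar b)$, with $\bar b$ padded to length $k$. We claim that every model $\mathcal I$ of $\mathcal T$ and $\mathcal A$ satisfies $q_k(a,\bar b)$.

If $\mathcal I$ does not, then $\mathcal I_S\not\models q(a)$ by Lemma 10(c). So the type $\theta$ of $a$ in $\mathcal I_S$ is relevant. Color each individual by the common type of its preimages, and color dummy names arbitrarily. This coloring solves $\mathcal R$ in $\mathbb B_\theta$ because every assertion has a preimage. It solves every $\mathcal S_{\mathbb B}$ because the assertions within $S$ hold in $\mathcal I_S$. Composing with a homomorphism from $\mathbb B_\theta$ to a member of $\mathfrak B$ gives a contradiction. Hence $\mathcal A\models Q_k(a)$.

**"1 ⇒ 4".** Take one $\mathbb B_\theta$ from each maximal class of the homomorphism preorder, and replace it by its core. This gives a basis $\mathfrak B$ of pairwise incomparable templates whose endomorphisms are all automorphisms.

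Let $\varphi(x)$ be an FO(IQ)-rewriting of $Q$. We show that every member of $\mathfrak B$ has a chain satisfying (2). By Lemma 13, this proves Condition 4 and the bound on $k$. Suppose that $\mathbb B\in\mathfrak B$, with domain $D$, has no such chain.

*Step 1: a system for Jónsson chains.* A *port* is a family of variables indexed by $D^2$. We define three systems.

- $\mathsf{Src}$ consists of one port. It contains $R_F(\bar v)$ whenever the first coordinates of $\bar v$ form a tuple in $R_F$.
- $\mathsf{Snk}$ is defined in the same way with second coordinates.
- $\mathsf{Link}$ has the variables $D^3$, except that each $(x,x,x)$ is split into a left and a right copy. Let $\rho_1,\rho_2,\rho_3$ be the coordinate maps. The system contains $R_F(\bar v)$ whenever $\rho_1(\bar v),\rho_3(\bar v)\in R_F$ and $\rho_2(\bar v)\in R_F^+$.

The *left port* of $\mathsf{Link}$ is $(x,y)\mapsto(x,x,y)$, and its *right port* is $(x,y)\mapsto(x,y,y)$. On the diagonal they use the left and the right copies, respectively, so the two ports are disjoint. We write $X\cdot Y$ for the system obtained by identifying the right port of $X$ with the left port of $Y$. The coordinate maps behave as follows.

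| map | solves | value at left port $(x,y)$ | value at right port $(x,y)$ |
|---|---|---|---|
| $\rho_1$ | $\mathsf{Link}$ | $x$ | $x$ |
| $\rho_2$ | the relaxation of $\mathsf{Link}$ | $x$ | $y$ |
| $\rho_3$ | $\mathsf{Link}$ | $y$ | $y$ |

**Claim 1.** *For no $m\ge1$ does $\mathsf{Src}\cdot\mathsf{Link}^m\cdot\mathsf{Snk}$ have a solution in a member of $\mathfrak B$.*

*Proof.* We start with an observation. Let $\gamma\colon Y\to D$ be surjective, and let $f\colon Y\to D$ satisfy $f(\bar y)\in R_F$ whenever $\gamma(\bar y)\in R_F$. Then $f=e\circ\gamma$ for an automorphism $e$. Indeed, composing any section of $\gamma$ with $f$ gives an endomorphism, hence a bijection. Changing the section at one point changes this bijection in at most one point, hence not at all.

A solution in $\mathbb B'\in\mathfrak B$ restricts, on the diagonal of $\mathsf{Src}$, to a homomorphism $\mathbb B\to\mathbb B'$. So $\mathbb B'=\mathbb B$. By the observation, the solution is $(x,y)\mapsto e(x)$ on $\mathsf{Src}$.

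Applied to the split diagonal of a link, the observation shows that both copies of $(x,x,x)$ have the same value. By induction along the links, this value is $e(x)$. The observation then shows that the solution is $(x,y)\mapsto e(y)$ on $\mathsf{Snk}$. Each link thus carries a ternary operation. Composing these operations with $e^{-1}$ and adding the projections at both ends gives a chain satisfying (2), a contradiction. ∎

*Step 2: removing short cycles.* Take a common lift $\mathsf{Src}',\mathsf{Link}',\mathsf{Snk}'$ of the three systems, fixing no variables, with $1/\varepsilon$ at least the size of every member of $\mathfrak B$. Ports are now indexed by $D^2\times[n]$.

By relevance, $R_F\neq\emptyset$ in $\mathbb B$ for some block $F$ that mentions $a$. So $a$ occurs in the ABox of $\mathsf{Src}'$. By (L3), Claim 1 also holds for the lifted systems. A coloring valid on the ABox of a system solves that system, so (1) yields:
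$$a\text{ is an answer to }Q\text{ on the ABox of }\mathsf{Src}'\cdot(\mathsf{Link}')^m\cdot\mathsf{Snk}'\text{ for all }m\ge1.\tag{3}$$

Let $\mathsf{Loop}$ be $\mathsf{Link}'$ with its two ports identified. Every power of $\mathsf{Link}'$ *folds* onto $\mathsf{Loop}$ in the obvious way. Let $N_0$ consist of $\mathsf{Src}'$ and $\mathsf{Loop}$ on a common port, and let $N_1$ consist of $\mathsf{Snk}'$ and another copy of $\mathsf{Loop}$ on a common port. By the table, $\rho_1$ induces a solution of $N_0$ and $\rho_3$ induces a solution of $N_1$. By (L2) and Lemma 9(c,d), these solutions are valid on the respective ABoxes.

*Step 3: the switch.* By filtration and duplication of elements, there is a number $\sigma$ with the following property. A call $[\mathcal T'\models\bigvee_i C_i(z_i)]$ of $\varphi$ fails of $\bar b$ in $\mathcal A$ iff there is a homomorphism $g$ from $\mathcal A$ to a model of $\mathcal T'$ of size at most $\sigma$ such that no $g(b_i)$ satisfies $C_i$.

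Let $\mathsf{On}=(\mathsf{Link}')^{2w+1}$. Obtain $\mathsf{On}^-$ by relaxing all constraints of the middle link, which does not change the ABox. Let $\mathsf{Off}$ be a $(1/\sigma)$-lift of $\mathsf{On}^-$ fixing the two outer ports. We call the other variables of $\mathsf{On}$ and $\mathsf{Off}$ *inner*.

**Claim 2.** *The ABox of $N_0\cdot\mathsf{Off}\cdot N_1$ has a valid coloring with values in $D$.*

*Proof.* Solve $\mathsf{On}^-$ by using $\rho_1$ on the first $w$ links, $\rho_2$ on the middle link and $\rho_3$ on the last $w$ links. The table shows that these agree on shared ports. Pull this solution back to $\mathsf{Off}$ and combine it with the solutions of $N_0$ and $N_1$.

By Lemma 9(b,c), it suffices to prove validity on each small subset $F$ that either has no non-root individuals or has a connected incidence graph after deleting $a$. If all non-root individuals of $F$ are inner, then (L2) and Lemma 9(d) apply.

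Suppose that $F$ contains a variable of $N_0$. The two ports of each link are disjoint, and $F$ is connected with at most $w$ non-root individuals. Hence every assertion of $F$ comes from $N_0$ or lies over one of the first $w$ links. Projecting and folding gives a color-preserving homomorphism from $F$ to the ABox of $N_0$, and Lemma 9(a) applies. The case of $N_1$ is symmetric. ∎

*Step 4: evaluating formulas.* Let $\Phi$ be a propositional formula built from literals with $\wedge$ and $\vee$. Represent it by a directed series-parallel graph in which literals are edges, conjunction is series composition and disjunction is parallel composition.

For a truth assignment $X$, define an ABox $\mathcal A_X$ as follows. Give each node a port, and put $\mathsf{Src}'$ at the source and $\mathsf{Snk}'$ at the sink. On each edge put $\mathsf{On}$ if its literal is true and $\mathsf{Off}$ otherwise. Each edge has its own inner variables, disjoint for the two alternatives. We claim that
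$$\mathcal A_X\models Q(a)\quad\text{iff}\quad X\models\Phi.\tag{4}$$

If $X\models\Phi$, then a path of true edges leads from the source to the sink, and (3) applies.

If $X\not\models\Phi$, then the nodes can be split into a source side and a sink side such that every crossing edge is false and leaves the source side. This follows by induction on $\Phi$. For a disjunction, combine the two splits. For a conjunction, split a false conjunct and put the other conjunct entirely on the adjacent side.

Now project and fold everything on the source side onto $N_0$, and everything on the sink side onto $N_1$. Map the crossing edges identically to $\mathsf{Off}$. By Claim 2 and Lemma 9(a), $\mathcal A_X$ has a valid coloring, so $\mathcal A_X\not\models Q(a)$. This proves (4).

**Claim 3.** *If the individuals $\bar b$ occur in both $\mathcal A_X$ and $\mathcal A_{X'}$, then each call of $\varphi$ has the same value on $\bar b$ in both.*

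*Proof.* Let $g$ witness failure of the call in $\mathcal A_X$, extended arbitrarily to variables that occur in no assertion. On an edge where the two ABoxes differ, no $b_i$ is inner. To pass from $\mathsf{On}$ to $\mathsf{Off}$, use $g\circ\pi$. To pass from $\mathsf{Off}$ to $\mathsf{On}$, use $\hat g$, which is a homomorphism by (L3). Neither change affects the ports or $a$. So the call fails in $\mathcal A_{X'}$. ∎

The gadgets do not depend on $\Phi$, so the $\mathcal A_X$ together have $O(|\Phi|)$ individuals. For each such individual $b$, the condition $b\in\mathsf{ind}(\mathcal A_X)$ is constant or a disjunction of literals. Expand the quantifiers of $\varphi(a)$ into conjunctions and disjunctions over all these individuals, guarded by those conditions. By Claim 3, every instantiated call can be replaced by a constant.

By (4), the result is a circuit for $\Phi$ of constant depth and of size polynomial in $|\Phi|$. Parity has formulas of quadratic size, but no polynomial-size constant-depth circuits [Ajtai, 1983; Furst, Saxe and Sipser, 1984]. This contradiction completes the proof. ∎

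### Proof of Theorem 5

Let $\mathcal T$ be materializable and $\mathcal A\models Q(a)$. We may assume that $\mathcal A$ is consistent with $\mathcal T$. Take a materialization $\mathcal I$ and put $S=\mathsf{ind}(\mathcal A)$. Then $\mathcal I_S$ is a model of $\mathcal T$ and $\mathcal A$, so it contains a match of $q$ at $a$. This match uses at most $w-1$ further individuals $\bar b$. By Lemma 10(c), some CQ of $q_{w-1}$ holds of $(a,\bar b)$ in $\mathcal I$, and therefore in all models. Hence $Q\equiv Q_{w-1}$.

Now let $\mathcal T$ be non-materializable. By Lutz and Wolter [2017], it then lacks the disjunction property: there are an ABox $\mathcal A_0$ and $\mathcal{ELI}$-concepts $C_j$ such that $\mathcal T$ and $\mathcal A_0$ entail $C_1(b_1)\vee\dots\vee C_m(b_m)$, but no single disjunct. Take $m$ minimal. Then one model refutes the first disjunct, and another refutes all the others.

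Let $r,s,E,t_1,\dots,t_m$ be fresh. In the UCQ of Example 2(2), replace $\bar G$ by $\exists t_1.C_1$ and $G$ by $\bigsqcup_{j\ge2}\exists t_j.C_j$. Write the result as a UCQ, and let $Q$ be the OMQ with this UCQ, TBox $\mathcal T$ and the full signature. Attach to each element of $\mathcal P_k$ its own copy of $\mathcal A_0$, with a $t_j$-edge to the copy of $b_j$ for each $j$. In every model, each path element satisfies one of the two substituted concepts. So $a$ is an answer.

Given $k$ individuals, choose $c_i$ as in Section 3.1. Use the first model for the copies at $c_0,\dots,c_i$ and the second for the rest. Place each path element in its own model of $\mathcal T$, and interpret the fresh symbols as in the ABox. Every match uses the loop at $c_i$, so $Q\not\equiv Q_k$. By Theorem 4, $Q$ is not FO(IQ)-rewritable. ∎

## C Proofs for Section 4

**Upper bound.** We first compute the structures $\mathbb B_\theta$. This requires doubly exponentially many tests of the following kind: given a block and candidate types for $a,1,\dots,w$, is there a model of $\mathcal T$ and the block in which these names have exactly these types?

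Assert the required subconcepts and the negations of the others. Add a match, on fresh individuals, of each required CQ. This gives an ABox $\mathcal A'$ of exponential size, and exponentially many CQs with constants remain to be avoided. By Lemma 10, with $S$ the set of all these individuals, it suffices to avoid their acyclic instantiations. These are obtained by replacing quantified variables with variables or elements of $S$ so that the result is acyclic outside $S$.

There are exponentially many such instantiations. Turn each into a concept as in Lemma 3, using a fresh assertion $P_b(b)$ for each $b\in S$, and require these concepts to be empty. We obtain an $\mathcal{ALCI}^u$ consistency problem of exponential size, which is decidable in doubly exponential time.

Now guess, for each relevant $\theta$, a template and a homomorphism from $\mathbb B_\theta$ to it. Verify by Lemma 13 that the guessed templates are absorbing. This tests Condition 4 in 2NExpTime.

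**Lower bound.** Bourhis and Lutz [2016, Theorem 3 and its proof] show that containment of a Boolean monadic disjunctive Datalog program $\Pi$ in a Boolean CQ $p$ is 2NExpTime-hard, over an input schema $\Sigma_\Pi$ of arity at most two. We may assume that the goal is the only nullary relation.

Let $\mathcal T_\Pi$ contain $\top\sqsubseteq Z\sqcup\bar Z$ for each unary intensional relation $Z$. Let $q_\Pi$ contain, for each rule, its body together with $\bar Z(y)$ for each unary head atom $Z(y)$. Then $(\mathcal T_\Pi,\Sigma_\Pi,q_\Pi)$ is equivalent to $\Pi$.

Let $q'$ be the UCQ of Example 2(2) with $\bar G(x)$ replaced by $\exists y\,(A(y)\wedge\bar G(y))$, all symbols being fresh. Define
$$Q=\big(\mathcal T_\Pi\cup\{\top\sqsubseteq G\sqcup\bar G\},\ \ \Sigma_\Pi\cup\{A,E,r,s\},\ \ p\vee(q_\Pi\wedge q')\big).$$
Distributing the conjunction gives a UCQ of polynomial size.

Suppose that $\Pi\subseteq p$. Then every ABox that refutes $p$ expands to a model that refutes both $p$ and $q_\Pi$. So $Q$ is equivalent to $p$, and is rewritable.

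Otherwise, let $\mathcal A_0$ satisfy $\Pi$ but not $p$. On the disjoint union of $\mathcal A_0$ and $\mathcal P_k\cup\{A(a)\}$, the individual $a$ is an answer to $Q$. Given $k$ individuals, choose $c_i$, $G$ and $\bar G$ as in Section 3.1, and interpret the input symbols as in the ABox. Then $p$ has no match, and every match of $q'$ uses the loop at $c_i$. So $Q\not\equiv Q_k$ for all $k$, and $Q$ is not rewritable. ∎

## D Proofs for Section 5

Let $\varphi$ be a rewriting over $\mathcal{SHOIQ}$-calls, and choose all individual names in Appendix B outside $\varphi$. Only Claim 3 depends on the kind of call. The rest of the proof of "1 ⇒ 4" works for any value of $\varepsilon$ in the construction of $\mathsf{Off}$. We reprove Claim 3 for a smaller value.

Transitivity can be eliminated from the calls, independently of the ABox and preserving consistency [Kazakov and Motik, 2008]. Write concepts using $\neg$, $\sqcap$, nominals, $\exists u$ and $(\ge m\ s.C)$. Let $\nu\ge1$ bound the numbers $m$. Let $\sigma$ bound the number of *concept types*, that is, sets of subconcepts, of each call.

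A triple $(c,r,c')$ of two concept types and a role is *free* if the following holds for it and for $(c',r^-,c)$: whenever $(\ge m\ s.C)$ is a subconcept, $r$ is a subrole of $s$ and $C\in c'$, then $(\ge m\ s.C)\in c$. We use two facts.

- Adding an $r$-edge and its superroles between elements whose types form a free triple changes no concept type. This is a structural induction.
- The triple is free if, in some model, an element of type $c$ has $\nu$ distinct $r$-successors of type $c'$, and an element of type $c'$ has $\nu$ distinct $r$-predecessors of type $c$.

Let $\mathsf{On}^-$ have $p$ constraints. Put $\delta=1/(2\nu\sigma)$ and build $\mathsf{Off}$ with $\varepsilon<\delta/(\nu+pw)$. We show that exchanging the gadget on one edge preserves consistency, provided that no parameter is an inner variable of that edge. From $\mathsf{On}$ to $\mathsf{Off}$, compose with $\pi$.

For the converse, let $g$ interpret the individual names in a model $\mathcal I$. For each inner variable $v$ of $\mathsf{On}^-$, let $c(v)$ be a most frequent concept type among the $g(v,i)$, and let $X_v\subseteq[n]$ be the set of indices with this type. Thus $|X_v|\ge n/\sigma$.

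If $g(v,\cdot)$ is constant on a subset of $X_v$ of size at least $\delta n$, shrink $X_v$ to that subset and let $f(v)$ be the constant value. Otherwise call $v$ *light*. For light $v$, greedily collecting fibers gives $\nu$ subsets of $X_v$, each of size at least $\delta n$, with pairwise disjoint images. For outer port variables, put $X_v=[n]$ and $f(v)=g(v)$. Finally, put $f(a)=g(a)$.

Let a light variable $v$ occur at some position of the $j$-th constraint $R_F(\bar v)$. By Lemma 11, all but fewer than $\varepsilon n$ indices in $X_v$ occur at that position in a tuple of $H_j\cap(X_{v_1}\times\dots\times X_{v_w})$. Since $pw\varepsilon<\delta$, one index $i$ works for all occurrences of $v$. Put $f(v)=g(v,i)$.

Consider an assertion of a block $F$ in a constraint $R_F(\bar v)$. If it involves at most one position that holds a light variable, then its image under $f$ holds in $\mathcal I$ by these choices.

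Otherwise it yields an assertion $r(v,v')$ with $v$ and $v'$ light and at distinct positions. Apply Lemma 11 to each of the $\nu$ subsets of $X_{v'}$. Since $\nu\varepsilon<\delta$, some $g(v,i)$ with $i\in X_v$ has $\nu$ distinct $r$-successors of type $c(v')$. The symmetric statement holds as well, so $(c(v),r,c(v'))$ is free. We may therefore add the $r$-edge from $f(v)$ to $f(v')$.

After these additions, $f$ maps the ABox of $\mathsf{On}$ into a model of the call's TBox, and all other assertions remain true. This proves Claim 3 and Theorem 7. ∎

## E Proofs for Section 6

The negation of an MMSNP sentence $\psi$ is a Boolean OMQ $Q$ over the schema of $\psi$. Its TBox contains $\top\sqsubseteq Z\sqcup\bar Z$ for each second-order variable $Z$, and its UCQ lists the violations of the rules. Choose $w$ to bound the arities as well. The definitions of types and blocks, Lemmas 9–13 and the proof of "4 ⇒ 3" are stated in terms of facts and incidence graphs, and they apply unchanged to higher arities.

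Relational and equality atoms are negations of finite disjunctions of CSP atoms. Claim 3 holds for CSP atoms, with $\sigma$ the size of the largest template. So if $\psi$ is first-order definable over these atoms, then Condition 4 holds, and hence $Q\equiv Q_k$ for some $k$.

Suppose that $Q\equiv Q_k$. Then $I\models\psi$ iff, for every $(k+1)$-tuple $\bar b$, some expansion of $I$ to a model of the TBox refutes $q_k(\bar b)$. Split the occurrences of the $z_i$ as in Lemma 3. The condition on $\bar b$ then says that $I\cup\{P_i(b_i)\mid i\le k\}$ satisfies an MMSNP sentence with acyclic rule bodies.

Such a sentence defines a finite union of finite-template CSPs [Feder and Vardi, 1998; Feier, Lutz and Wolter, 2018, appendix]. The marked instance maps to a template $\mathbb T$ iff $(I,\bar b)$ maps to $(\mathbb T,\bar c)$ for some $\bar c\in\prod_i P_i^{\mathbb T}$. This gives the normal form in Theorem 8 and shows that definability is equivalent to Condition 4.

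Since blocks and the CQs in types have at most $w$ atoms, there are still only exponentially many of them. The tests in Appendix C can be carried out by trying all unary expansions of $\mathcal A'$, because the TBox has no existential restrictions. The upper bound follows as before. For the lower bound, the OMQ constructed in Appendix C is Boolean and has only inclusions of the form $\top\sqsubseteq Z\sqcup\bar Z$, so its negation is an MMSNP sentence of polynomial size. ∎
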